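# An Osgood criterion for generating predefined-time differentiators with bounded time-varying gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The redesign of Aldana-López, Seeber, Gómez-Gutiérrez, Angulo and Defoort gives a predefined-time differentiator with bounded time-varying gains when the differentiator being redesigned is already fixed-time convergent. We determine how little such gains need to work with. Let $\phi$ be odd and continuous, with $\phi(r)/r$ positive and nondecreasing for $r>0$. Add $\phi$, times a gain, to each equation of Levant's differentiator. At every order, bounded time-varying gains can enforce a predefined convergence time if and only if $\int_1^\infty dr/\phi(r)<\infty$. They can also provide uniform Lyapunov stability and tolerate any noise level fixed in advance, whereas no constant gains give a noise-tolerant fixed-time differentiator of this form. If the shape of the corrections may vary in time too, only the first has to grow like $\phi$. The last may grow arbitrarily slowly and all others may be bounded. The last cannot be bounded and, if noise is to be tolerated, the first cannot be Lipschitz up to a bounded term. The general constructions switch infinitely often near the initial time. For power nonlinearities, explicit piecewise polynomial gains give predefined-time convergence.

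## 1. Introduction

A predefined-time differentiator returns the exact derivatives of a signal after a time chosen by the user, whatever the initial error. That time is an *Upper Bound of the Settling Time* (UBST). Removing arbitrarily large errors in bounded time requires either unbounded gains or corrections that grow faster than the error. This paper asks how much growth is needed when the gains are bounded.

One line of work uses time-invariant corrections, usually homogeneous of positive degree at infinity [3–7]. In the arbitrary-order family of Moreno [7], for instance, the $n+1$ corrections grow like $n+1$ different powers, all greater than one. For first-order differentiation, Seeber et al. [8] go beyond powers. Their corrections are proportional to $\Phi$ and $\Phi\Phi'$, where $1/\Phi$ is integrable, so both are again superlinear.

A second line uses *Time-Varying Gains* (TVG). The observer of Holloway and Krstic [9] is linear, but its gains diverge at the deadline. Aldana-López et al. [1] redesign a given base differentiator and show that their design is uniformly Lyapunov stable exactly when its TVG is bounded. Their TVG is bounded only if the base has a finite UBST. Thus their bounded gains reshape a fixed-time convergence that is already present.

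In the converse direction, a scalar comparison shows that a vector field bounded by $\phi(\|\mathbf e\|)$ at infinity can be fixed-time convergent only under Osgood's condition $\int^\infty dr/\phi(r)<\infty$. Abdel Aal et al. [10] give a recent general account. They attain this bound with a radial vector field and point out that a structured plant need not be able to realize such a field. A differentiator cannot, since it sees only one component of its error.

We show that differentiators of every order nevertheless attain Osgood's bound, using bounded TVG and a single given nonlinearity $\phi$ with $\phi(r)/r$ nondecreasing. Hence bounded TVG can create fixed-time convergence. With general time-varying corrections, the superlinear growth can moreover be confined to the first equation, which is impossible for time-invariant ones. The necessity of Osgood's condition is the known part. Our contributions are its sufficiency, the confinement to one equation, and the accompanying obstructions. All results concern the output-injection structure of [1], and not algorithms that store past measurements, such as [11].

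Section 2 states the problem and the results. Section 3 gives examples and comparisons, and Section 4 concludes. The Appendix contains the proofs.

**Notation.** We write $\lfloor w\rceil^p=|w|^p\operatorname{sign}(w)$ and $\operatorname{sat}_W(w)=\max(-W,\min(w,W))$. The unit vectors of $\mathbb R^{n+1}$ are $\mathbf b_0,\dots,\mathbf b_n$. The matrix $\mathbf U$ has ones on its superdiagonal and zeros elsewhere. Norms are Euclidean. The letter $C$ denotes positive constants that may change from line to line.

## 2. Problem statement and main results

### 2.1. Problem statement and preliminaries

Fix $n\ge1$ and $L\ge0$. A signal $y$ with $|y^{(n+1)}|\le L$ is measured with a measurable noise $\nu$. We consider differentiators

$$
\dot z_i=-h_i(z_0-y-\nu,t)+z_{i+1},\qquad i=0,\dots,n,\qquad z_{n+1}:=0. \tag{1}
$$

The errors $e_i=z_i-y^{(i)}$ satisfy

$$
\dot{\mathbf e}=\mathbf U\mathbf e-\mathbf h(e_0-\nu,t)+\mathbf b_nd(t),\qquad |d(t)|\le L. \tag{2}
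$$

The *correction functions* $h_i(w,t)$ are measurable in $t$, continuous in $w\neq0$, and bounded on bounded sets of $w$, uniformly in $t$. Solutions are understood in Filippov's sense and start at $t=0$ unless stated otherwise. Uniqueness is not assumed. The following properties refer to all solutions and all admissible signals.

- $T_c$ is an *UBST* if every noise-free solution exists for $t\ge0$ and vanishes for $t\ge T_c$. A differentiator with an UBST is *fixed-time*.
- The differentiator is *uniformly Lyapunov stable* if for each $\epsilon>0$ there is $\delta>0$ such that, without noise, $\|\mathbf e(s)\|\le\delta$ at any starting time $s\ge0$ implies $\|\mathbf e(t)\|\le\epsilon$ for $t\ge s$.
- A differentiator with UBST $T_c$ *tolerates the noise level* $N$ if all solutions with $|\nu|\le N$ exist on $[0,T_c]$ and $\|\mathbf e(T_c)\|$ has a bound independent of $\mathbf e(0)$, $y$ and $\nu$.

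Levant's differentiator [2] has the corrections

$$
g_i(w)=l_iM^{\frac{i+1}{n+1}}\lfloor w\rceil^{\frac{n-i}{n+1}},\qquad M=\max(L,1).
$$

We choose the $l_i>0$ according to the following known result ([12]; see also [7]). There exist $l_i$, constants $\beta>1$ and $c>0$, and a positive definite $C^1$ function $V$ with $V(\epsilon^{n+1}e_0,\epsilon^ne_1,\dots,\epsilon e_n)=\epsilon^\beta V(\mathbf e)$ for $\epsilon>0$, such that for $M=1$ and $|d|\le1$,

$$
\nabla V(\mathbf e)\cdot\big(\mathbf U\mathbf e-\mathbf g(e_0)+\mathbf b_nd\big)\le-cV(\mathbf e)^{1-1/\beta}. \tag{3}
$$

Let a nonlinearity $\phi:\mathbb R\to\mathbb R$ be given, subject to:

**(A1)** $\phi$ is odd and continuous, and $\omega(r):=\phi(r)/r$ is positive and nondecreasing for $r>0$.

We study the redesigned corrections

$$
h_i(w,t)=\kappa(t)^{i+1}g_i(w)+k_i(t)\phi(w),\qquad i=0,\dots,n. \tag{4}
$$

**Problem 1.** For which $\phi$ do bounded gains $\kappa,k_0,\dots,k_n$ give (4) a desired UBST? More generally, which corrections of a fixed-time differentiator (1) have to be large?

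### 2.2. Main results

The answer to the first question does not depend on the order.

**Theorem 1.** *Let $n\ge1$, $L\ge0$, $T_c>0$ and $N\ge0$, and let $\phi$ satisfy (A1). The following are equivalent.*

*(a) Osgood's condition holds:*

$$
\int_1^\infty\frac{dr}{\phi(r)}<\infty. \tag{5}
$$

*(b) There are bounded measurable gains, with $\kappa=1$ and $k_i=0$ for $t\ge T_c$, for which the differentiator (1), (4) has the UBST $T_c$, is uniformly Lyapunov stable, and tolerates the noise level $N$.*

*(c) Some fixed-time differentiator (1) satisfies $\|\mathbf h(w,t)\|\le C(1+\phi(|w|))$ for all $w$ and $t$.*

*Proof.* See Appendix C.1.

**Remark 1.** If $\phi$ were linear with a large slope $\omega$, bounded constant gains would give a decay rate of order at most $\omega^{1/(n+1)}$, because the product of the poles has modulus $|k_n|\omega$. Theorem 1 needs a rate of order $\omega$. We obtain it by making $k_0$ negative for short periods. This amplifies $e_0$, after which a bounded $k_n$ acts as a very large gain.

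The next result lets the shape of the corrections depend on time.

**Theorem 2.** *Let $n\ge1$, $L\ge0$ and $T_c>0$. Let $\phi$ satisfy (A1) and (5), and let $\psi:[0,\infty)\to[0,\infty)$ be nondecreasing and unbounded. There is a differentiator (1) that has the UBST $T_c$, is uniformly Lyapunov stable, tolerates every noise level, and satisfies, for all $w$ and $t$,*

$$
|h_0(w,t)|\le C(1+\phi(|w|)),\qquad |h_i(w,t)|\le C\quad(0<i<n),\qquad |h_n(w,t)|\le C(1+\psi(|w|)). \tag{6}
$$

*Proof.* See Appendix C.2.

When $\psi=O(\phi)$ at infinity, Theorem 1 shows that (5) cannot be dropped here. The two unbounded corrections in (6) are also indispensable, however large the others are made.

**Proposition 1.** *Let (1) be fixed-time.*

*(i) The function $h_n$ is unbounded.*

*(ii) If some noise level $N>0$ is tolerated, there is no $C$ such that $|h_0(w,t)-h_0(w',t)|\le C(1+|w-w'|)$ for all $w,w',t$.*

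*Proof.* See Appendix C.3.

Finally, both theorems rely on time variation.

**Proposition 2.** *Let $\phi$ satisfy (A1).*

*(i) No constant gains make (1), (4) a fixed-time differentiator that tolerates a positive noise level.*

*(ii) If a time-invariant fixed-time differentiator (1) satisfies $|h_i(w)|\le C(1+\phi(|w|))$ for $i=1,\dots,n$, then (5) holds, whatever $h_0$ is. In particular, $h_1,\dots,h_n$ cannot all have at most linear growth.*

*Proof.* See Appendix C.3.

**Remark 2.** The constructions locate a limit and are not tuned for practice. Their switching times accumulate at $t=0$ and their constants are large. In Theorem 1 the gains depend on $N$. Since $k_0$ may be negative, we do not exclude finite escape under larger noise, or from large errors introduced at a positive time. In Theorem 2, a slowly growing $\psi$ forces large transients in $e_0$. This holds for any design obeying (6), since $y=\nu=0$ gives $|e_n(0)|\le CT_c(1+\psi(\max|e_0|))$.

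## 3. Examples and comparisons

**Example 1 (explicit gains for powers).** Let $\phi(w)=\lfloor w\rceil^p$ with any $p>1$, and let $\nu=0$. Put $s=(n+1)/(p-1)$, choose $\alpha>s$, and set $\mathbf D=\operatorname{diag}(0,\dots,n)$ and $\mathbf A=\mathbf U+\mathbf D+\alpha\mathbf I$. Since $-\mathbf A$ is Hurwitz and $(\mathbf A,\mathbf b_0^T)$ is observable, the equation $\mathbf A^T\mathbf P+\mathbf P\mathbf A=2\mathbf b_0\mathbf b_0^T$ has a positive definite solution. For $t<t_*:=\min(1,T_c/2)$ take

$$
\kappa(t)=1,\qquad k_i(t)=\ell_i\,t^{\,n-i},\qquad \boldsymbol\ell=\mathbf P^{-1}\mathbf b_0.
$$

We use the coordinates $\xi_i=t^ie_i$. They are analogous to those of [1], with the singularity moved to the initial time, and give

$$
t\dot{\boldsymbol\xi}=(\mathbf U+\mathbf D)\boldsymbol\xi-t^{n+1}\boldsymbol\ell\lfloor\xi_0\rceil^p+\mathbf q,\qquad \|\mathbf q\|\le C\big(1+|\xi_0|^{\frac n{n+1}}\big).
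$$

For $E=\boldsymbol\xi^T\mathbf P\boldsymbol\xi$, Young's inequality gives $2\boldsymbol\xi^T\mathbf P\mathbf q\le(\alpha-s)E+C$. Also $\xi_0^2-t^{n+1}|\xi_0|^{p+1}\le t^{-2s}$. Hence $t\dot E\le-(\alpha+s)E+Ct^{-2s}$. Integrating the derivative of $t^{\alpha+s}E$ from $0$ yields

$$
|e_i(t)|\le Ct^{-s-i},\qquad 0<t\le t_*,
$$

with $C$ independent of $\mathbf e(0)$. By Lemma 1 below, taking $k_i=0$ and a large constant $\kappa$ on $[t_*,T_c)$ completes a uniformly Lyapunov stable design with the UBST $T_c$. For $n=1$, $p=3$ and $\alpha=2$, the terms added to the two super-twisting corrections are $5t\,e_0^3$ and $15e_0^3$.

**Example 2 (logarithmic growth).** Let $\phi(w)=w\ln^b(2+|w|)$ with $b\ge0$. By Theorem 1, bounded gains exist exactly when $b>1$, at every order. The table compares growth rates as $r=|w|\to\infty$.

| Design | Order | $h_0$ | $h_i$, $0<i<n$ | $h_n$ |
|---|---|---|---|---|
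| [7], and [1] with this base | any | $r^{1+\epsilon}$ | $r^{1+(i+1)\epsilon}$ | $r^{1+(n+1)\epsilon}$ |
| [8], with $\Phi=r\ln^br$ for large $r$, $b>1$ | $1$ | $r\ln^br$ | none | $r\ln^{2b}r$ |
| Theorem 1, $b>1$ | any | $r\ln^br$ | $r\ln^br$ | $r\ln^br$ |
| Theorem 2, $b>1$ | any | $r\ln^br$ | bounded | e.g. $\ln\ln r$ |

## 4. Conclusion

For nonlinearities satisfying (A1), bounded TVG produce predefined-time differentiators of every order exactly under Osgood's condition. No fixed-time base differentiator is needed. With general time-varying corrections, one superlinear correction and one arbitrarily slowly growing correction suffice.

We have not determined the threshold for (4) under the extra constraint $k_0\ge0$, nor the least common growth rate of time-invariant corrections at arbitrary order.

## Appendix A. Completion, concatenation and time scaling

As in [4], we first drive all errors into a fixed ball and then let Levant's differentiator finish.

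**Lemma 1.** *Let $0<t_*<T_c$. Suppose $\mathbf h$ is given on $[0,t_*)$, with $\|\mathbf h(w,t)-\mathbf g(w)\|\le C|w|$ for $|w|\le1$. Suppose all noise-free solutions exist on $[0,t_*]$ and satisfy $\|\mathbf e(t_*)\|\le R_*$. Extend $\mathbf h$ by*

$$
h_i=\bar\kappa^{\,i+1}g_i(\operatorname{sat}_Ww)\ \text{ on }[t_*,T_c),\qquad h_i=g_i(\operatorname{sat}_Ww)\ \text{ on }[T_c,\infty).
$$

*If $\bar\kappa$ is large enough, and then $W\le\infty$ is large enough, $T_c$ is an UBST and the differentiator is uniformly Lyapunov stable. It tolerates every noise level for which all solutions exist on $[0,t_*]$ with $\mathbf e(t_*)$ uniformly bounded.*

*Proof.* Put $M'=\bar\kappa^{\,n+1}M$ with $\bar\kappa\ge1$. Without saturation, $\mathbf e/M'$ solves the system in (3) on $[t_*,T_c)$. It therefore vanishes after a time at most $(\beta/c)V(\mathbf e(t_*)/M')^{1/\beta}$, which is less than $T_c-t_*$ for large $\bar\kappa$. These solutions remain in a fixed compact sublevel set of $V$, so a large $W$ does not affect them. By (3), they remain zero after $T_c$.

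On $[0,t_*)$ and near the origin, $\mathbf h-\mathbf g$ changes the derivative of $V(\mathbf e/M)$ by at most $C\sum_i|e_0\,\partial_iV|\le CV$. Indeed, $e_0\,\partial_iV$ is homogeneous of degree $\beta+i\ge\beta$. Near the origin this is dominated by the right-hand side of (3). So on each of the three time intervals, a time-independent positive definite function is nonincreasing near the origin. Composing the three resulting estimates gives uniform Lyapunov stability.

The last claim follows from Gronwall's inequality, since $\mathbf h$ has at most linear growth after $t_*$. ∎

Let $R_j\to\infty$. A *$j$-step* of duration $\delta_j$ is a choice of corrections on an interval of that length with the following property. Every solution with $|\nu|\le N$ that starts with $\|\mathbf e\|\le R_{j+1}$ exists on the whole interval and ends with $\|\mathbf e\|\le R_j$.

**Lemma 2.** *Suppose $j$-steps are given for $j\ge j_0$, with $\sum\delta_j<\infty$. Put $t_j=\sum_{i\ge j}\delta_i$ and apply the $j$-step on $[t_{j+1},t_j)$. If the resulting $\mathbf h$ belongs to the class of Section 2.1, every solution with $|\nu|\le N$ exists on $[0,t_{j_0}]$ and satisfies $\|\mathbf e(t_j)\|\le R_j$ for all $j\ge j_0$.*

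*Proof.* Each solution is defined and bounded near $t=0$. Hence $\|\mathbf e(t_j)\|\le R_j$ for all large $j$. Now use downward induction on $j$. ∎

All our steps have the form $\mathbf h=\mathbf g+\mathbf u$, possibly with $\mathbf g(w)$ replaced by $\mathbf g(\operatorname{sat}_1w)$. Given $\lambda\ge1$, measure $t$ from the start of the interval under study and put $\tau=\lambda t$ and $\xi_i=e_i/\lambda^i$. With primes denoting $d/d\tau$ and $\xi_{n+1}:=0$,

$$
\xi_i'=\xi_{i+1}-\lambda^{-i-1}u_i(\xi_0-\nu,t)+q_i,\qquad \|\boldsymbol\xi\|\le\|\mathbf e\|\le\lambda^n\|\boldsymbol\xi\|. \tag{7}
$$

Here $\|\mathbf q\|\le C(1+|\xi_0|^{n/(n+1)})$, with $C$ independent of $\lambda$. In the saturated case $\|\mathbf q\|\le C$, with $C$ also independent of $N$.

## Appendix B. A linear round with two gains

The next lemma uses $\xi_0$ as a sample-and-hold device. It is reset, amplified and then held while a gain in the last equation removes one component of the remaining error. The hold phase uses the generalized hold functions of Kabamba [14]. For related uses of periodic memoryless gains, see [15].

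Let $a_0:[0,1]\to[1,\bar a]$ be Lipschitz and nondecreasing, with $a_0(0)=1$ and $a_0(1)=\bar a$. Put $\tau_m=3m-2$. Divide $[0,3n+1]$ into

- *reset* intervals $[\tau_m-1,\tau_m]$, for $m=1,\dots,n+1$;
- *amplification* intervals $[\tau_m,\tau_m+1]$, for $m=1,\dots,n$;
- *hold* intervals $[\tau_m+1,\tau_m+2]$, for $m=1,\dots,n$.

Set $a(\tau)=a_0(|\tau-\tau_m|)$ on the first two kinds and $a=\bar a$ on the third. Define $K_0=-2a'/a$ on reset intervals and $K_0=-a'/a$ elsewhere.

**Lemma 3.** *Suppose $1\le B\le\bar a$ and $\int_0^1ds/a_0(s)\ge1/B$. There is a piecewise continuous $K_n$ with $|K_n|\le CB/\bar a$ and the following property. If*

$$
\boldsymbol\xi'=\mathbf U\boldsymbol\xi-(K_0\mathbf b_0+K_n\mathbf b_n)\xi_0+\mathbf f,\qquad F(\tau):=\int_0^\tau\Big(\frac{|f_0|}{a}+\sum_{i\ge1}|f_i|\Big)ds,
$$

*then $\boldsymbol\zeta=(\xi_0/a,\xi_1,\dots,\xi_n)$ satisfies, wherever it is defined,*

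$$
\|\boldsymbol\zeta(\tau)\|\le CB^n\big(\|\boldsymbol\xi(0)\|+F(\tau)\big), \tag{8}
$$

$$
\|\boldsymbol\xi(3n+1)\|\le CB^{n+1}\big(\|\boldsymbol\xi(0)\|/\bar a+F(3n+1)\big). \tag{9}
$$

*The constants depend only on $n$.*

*Proof.* Write $\mathbf x=(\xi_1,\dots,\xi_n)$. Let $\mathbf J$ be the $n\times n$ upper shift matrix, and let $\mathbf c$ and $\mathbf b$ be the first and last unit vectors of $\mathbb R^n$.

*Choice of $K_n$.* Define $\mu(s)=a_0(-s)^{-2}$ on $[-1,0]$ and $\mu(s)=a_0(s)^{-1}$ on $[0,1]$. Put

$$
A=\int_{-1}^1\mu(s)\,ds\ge\frac1B,\qquad \mathbf G=\frac1A\int_{-1}^1\mu(s)e^{\mathbf Js}ds,\qquad \mathbf c_m^T=\mathbf c^Te^{\mathbf J\tau_m}\mathbf G .
$$

The matrix $\mathbf G$ is upper triangular, with unit diagonal and entries bounded by one. Hence $\|\mathbf G\|+\|\mathbf G^{-1}\|\le C$. The rows $\mathbf c^Te^{\mathbf J\tau_m}$, $m=1,\dots,n$, form a fixed Vandermonde matrix with rescaled columns. So $\mathbf c_1,\dots,\mathbf c_n$ is a basis, and both it and its dual basis $\mathbf v_1,\dots,\mathbf v_n$ are bounded by $C$.

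Since $(\mathbf J,\mathbf b)$ is controllable, there is a continuous function $\pi_m$ on the $m$-th hold interval with $|\pi_m|\le C$ and $\int e^{-\mathbf J\tau}\mathbf b\,\pi_m\,d\tau=\mathbf v_m$. Set $K_n=\pi_m/(A\bar a)$ there, and $K_n=0$ outside the hold intervals.

*Transition matrices.* For $\mathbf f=0$ the system reads

$$
\begin{array}{lll}
\text{reset:}&\zeta_0'=(a'/a)\zeta_0+\xi_1/a,&\mathbf x'=\mathbf J\mathbf x,\\
\text{amplification:}&\zeta_0'=\xi_1/a,&\mathbf x'=\mathbf J\mathbf x,\\
\text{hold:}&\zeta_0'=\xi_1/\bar a,&\mathbf x'=\mathbf J\mathbf x-\mathbf b\,\pi_m\zeta_0/A.
\end{array}
$$

Within intervals of the first two kinds, forward transition matrices are bounded by $C$, because $a\ge1$, and $a'\le0$ during resets. On a hold interval, the system for $(B\zeta_0,\mathbf x)$ has coefficients bounded by $C$. Its transition matrices in $\boldsymbol\zeta$ are therefore bounded by $CB$. Hence all forward transition matrices are bounded by $CB^n$. Since $\|\boldsymbol\zeta(0)\|\le\|\boldsymbol\xi(0)\|$, variation of constants gives (8).

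*The end of the round.* Let $\mathbf f=0$ and $\|\boldsymbol\zeta(0)\|\le1$, so that $\|\boldsymbol\zeta\|\le CB^n$ throughout. The vector $e^{-\mathbf J\tau}\mathbf x$ changes only on hold intervals. Let $\boldsymbol\chi_m$ be its value after $m$ of them. During a reset, $(\zeta_0/a)'=\xi_1/a^2$. Consequently

$$
\zeta_0(\tau_m+1)=\zeta_0(\tau_m-1)/\bar a+A\,\mathbf c_m^T\boldsymbol\chi_{m-1}.
$$

On the following hold interval we thus have $\zeta_0=A\,\mathbf c_m^T\boldsymbol\chi_{m-1}+O(B^n/\bar a)$, and so

$$
\boldsymbol\chi_m=(\mathbf I-\mathbf v_m\mathbf c_m^T)\boldsymbol\chi_{m-1}+O(B^{n+1}/\bar a).
$$

The $m$-th matrix deletes the $m$-th coordinate in the basis $\mathbf v_1,\dots,\mathbf v_n$. These $n$ matrices are bounded and their product is zero. Hence $\boldsymbol\chi_n=O(B^{n+1}/\bar a)$.

The last reset gives $\zeta_0(3n+1)=\zeta_0(3n)/\bar a+O(\|\boldsymbol\chi_n\|)$, which is of the same order. Since $a(3n+1)=1$, variation of constants gives (9). ∎

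## Appendix C. Proof of the main results

### C.1. Proof of Theorem 1

Define

$$
\gamma=\frac1{3(n+1)},\qquad r_j=\exp(j^{1+\gamma}),\qquad \omega_j=\omega(r_j),\qquad R_j=r_{j+1},
$$

and abbreviate $S=j^\gamma$ and $\eta=j^{-\gamma}$. Constants may depend on $n,L,N,\phi$, but not on $j$. For large $j$ we have $r_j\ge N$ and

$$
e^{S}\le r_{i+1}/r_i\le e^{2S},\qquad i=j,\ j+1,\ j+2. \tag{10}
$$

We will repeatedly use that $e^S$ eventually exceeds every fixed power of $j$. The steps below have the form (4) with $\kappa=1$.

The first type of step is slow, but needs only a lower bound on $\omega$. It uses the Lyapunov equation of the high-gain observer in [13].

**Lemma 4.** *For large $j$, if $1\le\lambda\le j^2$ and $\lambda^{n+1}\le\omega_j$, there is a $j$-step with $|k_i|\le C$ and duration $8S/\lambda$.*

*Proof.* The matrix $\mathbf P=\int_0^\infty e^{-2s}e^{-\mathbf U^Ts}\mathbf b_0\mathbf b_0^Te^{-\mathbf Us}ds$ is positive definite and satisfies $\mathbf U^T\mathbf P+\mathbf P\mathbf U+2\mathbf P=\mathbf b_0\mathbf b_0^T$. Take $k_i=\lambda^{i-n}(\mathbf P^{-1}\mathbf b_0)_i$. By (7), $E=\boldsymbol\xi^T\mathbf P\boldsymbol\xi$ satisfies

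$$
E'=-2E+\big[\xi_0^2-2\lambda^{-n-1}\xi_0\phi(\xi_0-\nu)\big]+2\boldsymbol\xi^T\mathbf P\mathbf q .
$$

If $|\xi_0|\ge2r_j$, then $\xi_0-\nu$ has the sign of $\xi_0$ and modulus at least $|\xi_0|/2\ge r_j$. The bracket is then nonpositive. Otherwise it is at most $4r_j^2+2N\phi(2N)$, since $\xi_0\phi(\xi_0-\nu)$ can be negative only when $|\xi_0|\le N$. By Young's inequality, the last term is at most $E+C$.

Hence $E'\le-E+Cr_j^2$, and the solution does not escape. By (10), $E(0)\le Ce^{8S}r_j^2$, so $E(8S)\le Cr_j^2$. At that time $\|\mathbf e\|\le Cj^{2n}r_j\le r_{j+1}$. ∎

The second type of step is fast, but needs $\phi$ to be nearly linear on $[r_j,r_{j+3}]$.

**Lemma 5.** *For large $j$, if $j\le\omega_j\le j^{2(n+1)}$ and $\omega_{j+3}\le(1+\eta)\omega_j$, there is a $j$-step with $|k_i|\le C$ and duration at most $CS/\omega_j$.*

*Proof.* Put $\sigma=2n(n+1)\ln j$ and $\lambda=\omega_j/\sigma$. For large $j$ we have $\lambda\ge1$ and $\lambda^n\le e^\sigma$, and $e^\sigma$ is a fixed power of $j$. Apply Lemma 3 with $a_0(s)=e^{\sigma s}$, $\bar a=e^\sigma$ and $B=2\sigma$. During one round use

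$$
k_0=K_0/\sigma\in\{2,-1,0\},\qquad k_n=\lambda^nK_n/\sigma,\qquad k_i=0\ \text{ otherwise}.
$$

These gains are bounded, because $|K_n|\le C\sigma e^{-\sigma}$. System (7) takes the form in Lemma 3, with

$$
\mathbf f=\mathbf q-(K_0\mathbf b_0+K_n\mathbf b_n)\Delta,\qquad \Delta=\phi(\xi_0-\nu)/\omega_j-\xi_0 .
$$

By (A1) and the hypothesis, $|\phi(w)/\omega_j-w|\le\eta|w|+r_j$ for $|w|\le r_{j+3}$. As long as $|\xi_0|+N\le r_{j+3}$, we therefore have $|\Delta|\le\eta|\xi_0|+3r_j$. For large $j$ we also have $\|\mathbf q\|\le C(1+r_{j+3}^{n/(n+1)})\le r_j$. Since $|K_0|/a+|K_n|\le C\sigma/a$, it follows that

$$
F'\le C\sigma(\eta|\zeta_0|+r_j). \tag{11}
$$

Suppose a round starts with $\|\boldsymbol\xi(0)\|\le R$, where $r_{j+1}/\lambda^n\le R\le r_{j+2}$. By (10), $r_j\le\eta R$ for large $j$. While $F\le R$, inequality (8) gives $\|\boldsymbol\zeta\|\le C\sigma^nR$, and so

$$
|\xi_0|+N\le C\sigma^ne^\sigma r_{j+2}+N\le r_{j+3}.
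$$

Thus (11) applies and yields $F\le C\sigma^{n+1}\eta R<R$ for large $j$. By continuity, the solution exists and these bounds hold for the whole round. Now (9) gives, for large $j$,

$$
\|\boldsymbol\xi(3n+1)\|\le C\sigma^{n+1}\big(e^{-\sigma}+\sigma^{n+1}\eta\big)R\le j^{-\gamma/2}R .
$$

Start with $R=r_{j+2}$ and repeat the round until this bound falls below $r_{j+1}/\lambda^n$. Then $\|\mathbf e\|\le r_{j+1}$. The number of rounds is at most

$$
1+\frac{2S+\sigma}{(\gamma/2)\ln j}\le\frac{CS}{\ln j},
$$

and each lasts $(3n+1)/\lambda\le C(\ln j)/\omega_j$. ∎

*Proof of Theorem 1.* **(a) ⇒ (b).** Since $\ln(r_j/r_{j-1})\ge j^\gamma$ and $\omega$ is nondecreasing,

$$
\sum_{j\ge1}\frac{j^\gamma}{\omega_j}\le\sum_{j\ge1}\int_{r_{j-1}}^{r_j}\frac{dr}{r\,\omega(r)}<\infty. \tag{12}
$$

The sequence $1/\omega_j$ is nonincreasing and summable, so $\omega_j\ge j$ for large $j$. For each large $j$ choose a step as follows.

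1. If $\omega_j>j^{2(n+1)}$, use Lemma 4 with $\lambda=j^2$. Then $\delta_j=8j^{\gamma-2}$.
2. If $\omega_j\le j^{2(n+1)}$ and $\omega_{j+3}\le(1+\eta)\omega_j$, use Lemma 5. Then $\delta_j\le Cj^\gamma/\omega_j$.
3. Otherwise use Lemma 4 with $\lambda=\omega_j^{1/(n+1)}=\omega_j^{3\gamma}$.

In the third case $\omega_{j+3}>(1+\eta)\omega_j$. Using $\omega_j\ge j$ and $\eta\le C(1-(1+\eta)^{-\gamma})$, we get

$$
\delta_j=8j^\gamma\omega_j^{-3\gamma}\le8\eta\,\omega_j^{-\gamma}\le C\big(\omega_j^{-\gamma}-\omega_{j+3}^{-\gamma}\big).
$$

The right-hand sides are nonnegative for all $j$ and their sum telescopes. Together with (12), this proves $\sum\delta_j<\infty$.

The gains have a bound independent of $j$. Choose $j_0$ so large that $t_*:=t_{j_0}<T_c$, and apply Lemma 2. Since $|\phi(w)|\le\omega(1)|w|$ for $|w|\le1$, Lemma 1 with $W=\infty$ gives (b).

**(b) ⇒ (c).** By (A1), $\phi(r)\ge\omega(1)r$ for $r\ge1$. Hence (4) satisfies the bound in (c).

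**(c) ⇒ (a).** This is the standard comparison argument; see [10, Theorem 4]. For $y=\nu=0$ and $\|\mathbf e\|\ge1$ we have $\frac d{dt}\|\mathbf e\|\ge-C\phi(\|\mathbf e\|)$. Passing from $\|\mathbf e\|=R$ to $\|\mathbf e\|=1$ therefore takes at least $C^{-1}\int_1^Rdr/\phi(r)$. This time is bounded independently of $R$, which gives (5). ∎

### C.2. Proof of Theorem 2

Here the steps have the form $\mathbf h=\mathbf g(\operatorname{sat}_1w)+\mathbf u$, and the constants in their construction depend only on $n$ and $L$. For the $j$-step take $\lambda=2^j$. By (5), there is an increasing sequence $\rho_j\ge j$ with $\int_{\rho_j}^\infty dr/\phi(r)\le2^{-j-1}$.

*The corrections.* Let $\bar a\ge2$, to be chosen below. Define $\rho(s)=\rho_j$ on $[0,1/2]$. Then let $\rho$ follow $\rho'=\phi(\rho)/\lambda$ until it reaches $\rho_j\sqrt{\bar a}$, and keep it constant afterwards. This value is reached before $s=1$, however large $\bar a$ is.

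Apply Lemma 3 with $a_0=(\rho/\rho_j)^2$ and $B=2$. From now on write $\rho=\rho_j\sqrt a$ on the whole round, so that

$$
|K_0|\le4|\rho'|/\rho\le4\omega(\rho)/\lambda .
$$

The step consists of a single round, with

$$
u_0=\lambda K_0\,(w-\operatorname{sat}_\rho w),\qquad u_n=\lambda^{n+1}K_n\operatorname{sat}_Xw,\qquad u_i=0\ \text{ otherwise},
$$

where $X$ is fixed below. The function $u_0$ vanishes for $|w|\le\rho$. Hence $|u_0|\le4\phi(|w|)$, by (A1).

*The estimate.* Let $|\nu|\le\rho_j$. While $w=\xi_0-\nu$ satisfies $|w|\le X$, system (7) has the form in Lemma 3, with

$$
\mathbf f=K_0(\nu+\operatorname{sat}_\rho w)\mathbf b_0+K_n\nu\,\mathbf b_n+\mathbf q .
$$

The first term contributes at most $2\rho|K_0|/a\le8\rho_j^2|\rho'|/\rho^2$ to $F'$. Its integral over each reset or amplification interval is at most $8\rho_j$. Therefore $F\le C\rho_j$, independently of $\bar a$.

Suppose $\|\mathbf e(0)\|\le R$ with $\rho_j\le R\le\bar a$. By (8) and (9), there are constants $C_1,C_2\ge1$ such that, as long as $|w|\le X$,

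$$
|w|\le C_1\bar aR,\qquad\text{and at the end}\quad\|\mathbf e\|\le C_2\,2^{nj}\rho_j .
$$

Define $R_j=C_22^{nj}\rho_j$ for all $j$. These radii do not depend on $\bar a$. Take $R=R_{j+1}$ and $X=2C_1\bar aR_{j+1}$. Then $|w|<X$ initially, and by continuity $|w|$ never reaches $X$. For every $\bar a\ge R_{j+1}$ we thus obtain a $j$-step of duration $(3n+1)2^{-j}$, valid for the noise level $\rho_j$.

*Choice of $\bar a$.* Lemma 3 gives $|u_n|\le C_3\lambda^{n+1}\min(|w|,X)/\bar a$. Choose $\bar a\ge R_{j+1}$ so large that

$$
C_3\lambda^{n+1}\le\sqrt{\bar a},\qquad 2C_1C_3\lambda^{n+1}R_{j+1}\le\psi(\sqrt{\bar a}).
$$

The first inequality gives $|u_n|\le|w|/\sqrt{\bar a}$, which is at most $1$ for $|w|\le\sqrt{\bar a}$. The second gives $|u_n|\le\psi(|w|)$ for $|w|\ge\sqrt{\bar a}$. Hence $|u_n|\le\min(|w|,\,1+\psi(|w|))$.

*Completion.* Choose $j_0$ with $t_*:=t_{j_0}<T_c$. Lemma 2 and Lemma 1, with a finite $W$, give the UBST $T_c$, uniform Lyapunov stability and (6).

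Given any $N$, choose $j\ge j_0$ with $\rho_j\ge N$. Lemma 2, applied to the steps with index at least $j$, gives $\|\mathbf e(t_j)\|\le R_j$. Only finitely many steps remain, so on $[t_j,T_c]$ the corrections have at most linear growth, uniformly in $t$. By Gronwall's inequality, the level $N$ is tolerated. ∎

### C.3. Proof of the propositions

In this subsection $y=0$, and $T_c$ denotes an UBST.

*Proof of Proposition 1.* (i) Without noise, $|e_n(0)|=|e_n(0)-e_n(T_c)|\le T_c\sup|h_n|$, and $e_n(0)$ is arbitrary.

(ii) Suppose such a $C$ exists. We use the noise as a dither that smooths the corrections, as in [16], and then compare volumes. Let $\vartheta$ be a smooth probability density supported in $[-N/2,N/2]$, and consider

$$
\dot{\bar{\mathbf e}}=\mathbf U\bar{\mathbf e}-\bar{\mathbf h}(\bar e_0,t),\qquad \bar{\mathbf h}(w,t)=\int\mathbf h(w-v,t)\vartheta(v)\,dv. \tag{13}
$$

This vector field is smooth in the state. Its divergence is $-\partial_w\bar h_0=-\int h_0(w-v,t)\vartheta'(v)\,dv$. This is bounded in modulus by a constant $K$, because $\int\vartheta'=0$ and $h_0(\cdot,t)$ has uniformly bounded oscillation on intervals of length $N$.

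We claim that each solution $\bar{\mathbf e}$ of (13), on its interval of existence in $[0,T_c]$, stays within $N/2$ of a solution of (2) with $|\nu|\le N$. Partition that interval into a locally finite family of compact intervals $I$, each so short that

$$
2e^{T_c}|I|\sup\{\|\mathbf h(\bar e_0(t)-v,t)\|:t\in I,\ |v|\le N/2\}\le N/2 .
$$

Call a measurable function $v:I\to[-N/2,N/2]$ admissible if $v(t)\ne\bar e_0(t)$ almost everywhere. Let $Z$ be the set of vectors $\int_Ie^{-\mathbf Ut}\mathbf h(\bar e_0(t)-v(t),t)\,dt$ with $v$ admissible.

Lyapunov's convexity theorem states that the integrals of an integrable $\mathbb R^{n+1}$-valued function over the measurable subsets of $I$ form a convex set. Splicing two admissible functions along such a subset shows that $Z$ is convex. Almost every constant $v$ is admissible. By Fubini's theorem, $\int_Ie^{-\mathbf Ut}\bar{\mathbf h}(\bar e_0(t),t)\,dt$ is the mean of a bounded random vector with values in $Z$. In finite dimension, such a mean belongs to the convex set $Z$. Choose on each $I$ an admissible $v$ that realizes it.

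Let $\mathbf e$ solve $\dot{\mathbf e}=\mathbf U\mathbf e-\mathbf h(\bar e_0-v,t)$ with $\mathbf e(0)=\bar{\mathbf e}(0)$. Then $\mathbf e=\bar{\mathbf e}$ at the partition points, and $\|\mathbf e-\bar{\mathbf e}\|\le N/2$ between them. So $\mathbf e$ solves (2) with $\nu=e_0-\bar e_0+v$, and $|\nu|\le N$. This proves the claim.

Noise tolerance now implies that all solutions of (13) exist on $[0,T_c]$, and that the time-$T_c$ map sends $\mathbb R^{n+1}$ into a ball. That map is injective, and by Liouville's formula its Jacobian determinant is at least $e^{-KT_c}$. Its image therefore has infinite volume, a contradiction. ∎

*Proof of Proposition 2.* (i) Suppose such gains exist. If $k_0=0$, then $h_0=\kappa g_0$, which contradicts Proposition 1(ii). Otherwise let $\nu=0$ and put $x_i=e_i-(k_i/k_0)e_0$ for $i=1,\dots,n$. The nonlinearity $\phi$ cancels from $\dot{\mathbf x}$, so for some $C_0>0$,

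$$
\|\dot{\mathbf x}\|+|\dot e_0+k_0\phi(e_0)|\le C_0(1+|e_0|+\|\mathbf x\|).
$$

If $k_0<0$, then $E=1+e_0^2+\|\mathbf x\|^2$ satisfies $\dot E\ge-CE$. Large initial errors therefore do not vanish by $T_c$.

Let $k_0>0$. By Theorem 1, (5) holds, so $\omega(r)\to\infty$. Put $\epsilon=e^{-C_0T_c}/2$ and start from $e_0=0$ and $\|\mathbf x\|=X$. While $|e_0|\le\epsilon X$ and $t\le T_c$, Gronwall's inequality gives, for large $X$,

$$
0<e^{-C_0T_c}X-(1+\epsilon X)\le\|\mathbf x\|\le CX .
$$

Since $k_0\phi(\epsilon X)/X\to\infty$, for large $X$ the modulus $|e_0|$ strictly decreases whenever it is near $\epsilon X$. It therefore never reaches that value, and $\mathbf x(T_c)\ne0$, a contradiction.

(ii) Let $\nu=0$ and $H=\sup_{|w|\le1}|h_0(w)|$. Fix $w\ge1$ and start from $\mathbf e(0)=(w/2,X,0,\dots,0)$. While $0\le e_0\le w$ and $t\le T_c$, integrating the last $n$ equations gives

$$
|e_1-X|\le Q:=C(1+\phi(w)),
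$$

with $C$ independent of $w$ and $X$. Choose $X=Q+H+1$. Then $\dot e_0\ge1$ near $e_0=0$.

If $h_0(w)>X+Q$, then also $\dot e_0<0$ near $e_0=w$. The solution would remain in $0<e_0<w$ and have $e_1(T_c)\ge H+1$, which is impossible. Hence $h_0(w)\le2Q+H+1$.

The same argument applies for $w\le-1$. Thus $\operatorname{sign}(w)h_0(w)\le C(1+\phi(|w|))$ for all $w$. Together with the bounds on $h_1,\dots,h_n$, this gives $\frac d{dt}\|\mathbf e\|\ge-C\phi(\|\mathbf e\|)$ for $\|\mathbf e\|\ge1$. Condition (5) follows as in the proof of (c) ⇒ (a). ∎
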